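# The Memory Needed for Recursive Adaptation with Interacting Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive adaptation in McSherry's CREST allows at most one unknown case in each estimation triple, and so remembers one estimate at a time. This paper asks how many library cases can be saved by remembering more. There are $n$ attributes with $k$ values each, their interactions form a known graph $G$, and every adaptation step must be exact for all case functions with those interactions. With $s$ memory slots for estimated cases, the smallest library that covers the problem space is shown to have $k^{d_r(G)}$ cases, to within a factor $(nk)^{O(s^3)}$. Here $r=\lceil s/2\rceil$ and $d_r$ is an iterated form of graph degeneracy. For fixed $r$, slot $2r$ therefore saves at most a polynomial factor, while slot $2r+1$ can save an exponential one. If the largest clique of $G$ has $\omega$ attributes, $2\omega-1$ slots attain the minimum library size allowed by parameter counting. For every fixed $\omega\ge2$, there are graphs for which one slot fewer forces an exponentially larger library.

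## 1 Introduction

The coverage provided by a case library depends on how its cases may be adapted. In CREST [McSherry, 1999], a target case is estimated from three other cases by the *difference heuristic* [McSherry, 1998], and one of the three may itself be estimated recursively. For an additive case function, $n(k-1)+1$ selected cases give full coverage. As this is the number of free parameters, allowing more than one unknown case could not make the library smaller. McSherry also treats an example with interacting attributes, by holding constant the attribute responsible for the interaction.

Later research has addressed the selection of cases [McSherry, 2000] and the retention and combination of adaptation rules [Jalali and Leake, 2014; Leake and Ye, 2019]. The closest formal results concern rank-one tensors, which are multiplicative case functions without interaction. Cifuentes and Li [2025] compare *SR-propagation*, in which one of the three entries used in a step may be a derived entry, with *S-propagation*, in which all three may be. The two can differ on a given set of entries, but the smallest sufficient number of entries is again the same.

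This paper examines what the restriction costs when attributes interact, and how much memory is needed to remove the cost. The interaction graph $G$ is assumed to be known, every step must be exact, and each memory slot holds one estimated case. If $\lambda_s(G)$ is the size of the smallest library giving full coverage with $s\ge1$ slots, the main result is that for every graph:

$$\frac{k^{d_r(G)}}{(nk)^{17r^3}}\;\le\;\lambda_s(G)\;\le\;(nk)^r\,k^{d_r(G)},\qquad r=\lceil s/2\rceil .$$

The lower bound applies to all libraries and to derivations of any length.

The answer for unlimited memory is essentially classical. It follows from the expansion of a function about a reference case, which is used for Markov random fields [Besag, 1974] and generalized additive utilities [Fishburn, 1967; Braziunas and Boutilier, 2005]. The memory model is a pebble game, and examining the first moment at which a condition holds is a standard technique for such games [Paterson and Hewitt, 1970; Cook, 1974]. Here, however, no fixed computation is being pebbled. The library and the triples can be freely chosen, and any three of the four cases in a step yield the fourth.

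Section 2 defines sound adaptation with limited memory. Libraries are constructed in Section 3, where a sharper result for a single slot is also obtained. Section 4 gives the lower bounds.

## 2 Sound Adaptation with Interacting Attributes

Let $V$ be a set of $n\ge1$ attributes, each with values $1,\dots,k$, where $k\ge2$. The problem space $P$ consists of all $k^n$ cases, and $C(v)$ is the value of attribute $v$ in case $C$.

The *interaction graph* $G$ has vertex set $V$. The set of neighbours of $v$ is $N(v)$, and the size of a largest clique is $\omega$. The empty set counts as a clique. A case function $f:P\to\mathbb R$ *conforms* to $G$ if

$$f=\sum_{Q\text{ a clique}} g_Q ,$$

where $g_Q$ depends only on the attributes in $Q$. Additive functions are those that conform to the graph with no edges. Values of known cases are assumed to be free of error.

Following McSherry [1999], $C_2,C_3,C_4$ is an *estimation triple* for $C_1$, with *distinguishing attribute* $v$, if $C_1$ and $C_2$ differ only in $v$, $C_3$ and $C_4$ differ only in $v$, $C_3(v)=C_1(v)$ and $C_4(v)=C_2(v)$. The sets $\{C_1,C_2\}$ and $\{C_3,C_4\}$ will be called the two *pairs*. The difference heuristic estimates $f(C_1)$ as $f(C_2)+f(C_3)-f(C_4)$.

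For any function $F$ on $P$, let

$$\Delta F=F(C_1)-F(C_2)-F(C_3)+F(C_4).$$

The triple is *sound* if $\Delta f=0$ for every $f$ that conforms to $G$. By taking logarithms, all the results below also apply to the ratio heuristic and products of positive functions $g_Q$.

**Lemma 1** *A triple with distinguishing attribute $v$ is sound if and only if the four cases agree on $N(v)$. For such a triple, $\Delta F=0$ whenever $F$ does not depend on $v$, or depends only on $v$ and its neighbours.*

**Proof** Suppose the four cases agree on $N(v)$. If $F$ does not depend on $v$, it is constant on each pair. If it depends only on $v$ and its neighbours, then $F(C_1)=F(C_3)$ and $F(C_2)=F(C_4)$. Either way $\Delta F=0$, and every $g_Q$ is of one of these two kinds.

Conversely, if $C_1(u)\ne C_3(u)$ for some $u\in N(v)$, the indicator function of agreement with $C_1$ on $\{u,v\}$ conforms to $G$ and has $\Delta f=1$. ∎

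**Definition 1** *A derivation with $s\ge1$ slots from a library $L$ is a finite sequence $M_0=\emptyset,M_1,M_2,\dots$ of sets of at most $s$ cases such that, at each step $\tau\ge1$,*

$$M_\tau\subseteq M_{\tau-1}\cup\{C_1\}$$

*for some case $C_1$ with a sound triple in $L\cup M_{\tau-1}$. A case is covered with $s$ slots if it is in $L$ or in some $M_\tau$ of such a derivation. The size of a smallest library that covers all of $P$ with $s$ slots is $\lambda_s(G)$.*

Thus a new estimate may overwrite one from which it was obtained, and each target may have its own derivation. With $s=1$, this is the recursion used in CREST, confined to sound triples. Clearly $\lambda_{s+1}(G)\le\lambda_s(G)$.

As an example, suppose that a property has two site attributes $a_1,a_2$ and two building attributes $b_1,b_2$, and that each site attribute interacts with each building attribute. Let the library contain the cases in which at most one attribute of each kind exceeds 1. Table 1 shows a derivation of the target $(2,3,2,3)$ with three slots. All three cases in the last triple are estimated cases.

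Table 1. A derivation for the case function $(a_1+a_2)(b_1+b_2)$.

| $C_1$ | $C_2$ | $C_3$ | $C_4$ | Estimate |
|---|---|---|---|---|
| (2,3,2,1) | (2,1,2,1) | (1,3,2,1) | (1,1,2,1) | 9 + 12 − 6 = 15 |
| (2,3,1,3) | (2,1,1,3) | (1,3,1,3) | (1,1,1,3) | 12 + 16 − 8 = 20 |
| (2,3,1,1) | (2,1,1,1) | (1,3,1,1) | (1,1,1,1) | 6 + 8 − 4 = 10 |
| (2,3,2,3) | (2,3,2,1) | (2,3,1,3) | (2,3,1,1) | 15 + 20 − 10 = 25 |

The *support* of a case is the set of attributes whose values exceed 1. The number of cases whose support is a clique is

$$\dim(G)=\sum_{Q\text{ a clique}}(k-1)^{|Q|}.$$

The next lemma is a standard dimension argument, of the kind used in bootstrap percolation [Balogh *et al.*, 2012].

**Lemma 2** *For every $s$, $\lambda_s(G)\ge\dim(G)$.*

**Proof** For each case $C$ whose support is a clique, take the indicator function of agreement with $C$ on that support. These $\dim(G)$ functions conform to $G$. They are linearly independent, since their values on the same cases, ordered by size of support, form a triangular matrix with unit diagonal. If $|L|<\dim(G)$, some non-zero combination of them vanishes on $L$. By soundness it vanishes on every covered case, so some case is not covered. ∎

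## 3 Recursive Adaptation with Limited Memory

A target can be built up one attribute at a time. Each step needs a pair of cases that match it on the neighbours of the new attribute. Obtaining such a pair is a smaller problem of the same kind, posed within a neighbourhood. This suggests the following measure of interaction.

### 3.1 Iterated Degeneracy

**Definition 2** *For $S\subseteq V$, let $d_0(S)=|S|$. For $r\ge1$, let $d_r(\emptyset)=0$, and otherwise let*

$$d_r(S)=\max_{\emptyset\ne H\subseteq S}\;\min_{v\in H}\;d_{r-1}(H\cap N(v)).$$

*The $r$-th degeneracy of $G$ is $d_r(G)=d_r(V)$.*

The number $d_1(G)$ is the usual degeneracy [Lick and White, 1970]. Orderings in which the earlier neighbours of each vertex have a prescribed property, as in the next lemma, are studied in general by Ye and Borodin [2012].

**Lemma 3** *Let $S\subseteq V$.*

*(a) If $r\ge1$, $S$ can be ordered as $v_1,v_2,\dots$ so that the set $N_i$ of earlier neighbours of each $v_i$ satisfies $d_{r-1}(N_i)\le d_r(S)$.*

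*(b) If every clique of size $r$ in $S$ has at most $a\ge0$ common neighbours in $S$, then $d_r(S)\le a$. In particular, $d_\omega(G)=0$.*

*(c) If every clique of size at most $r$ in $S$ has at least $a\ge1$ common neighbours in $S$, then $d_r(S)\ge a$.*

**Proof** For (a), start with $H=S$, repeatedly delete an attribute $v$ that minimizes $d_{r-1}(H\cap N(v))$, and reverse the order of deletion.

Parts (b) and (c) hold for $r=0$, since every attribute is a common neighbour of the empty clique. For $r\ge1$, the hypothesis of (b) passes to every set $H\cap N(v)$ in Definition 2, with $r-1$ in place of $r$. The hypothesis of (c) does so when $H=S$. Both parts follow by induction. ∎

The largest of the minima found in the deletion process equals $d_r(S)$. This is seen by considering the first deletion from a maximizing set $H$, since $d_{r-1}$ is monotone under inclusion. For fixed $r$, therefore, $d_r(G)$ can be computed in polynomial time.

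**Theorem 1** *For every $r\ge1$, some library of at most $(nk)^r k^{d_r(G)}$ cases covers $P$ with $2r-1$ slots, using fewer than $(2n)^r$ steps for each target. Moreover, $\lambda_s(G)=\dim(G)$ for every $s\ge2\omega-1$.*

**Proof** Let $P(S)$ be the set of cases with support contained in $S$. If $r=0$ or $S=\emptyset$, let $L_r(S)=P(S)$. Otherwise, order $S$ as in Lemma 3(a), and let $L_r(S)$ consist of all cases obtained, for some $i$, by taking a case in $L_{r-1}(N_i)$ and giving $v_i$ any of its $k$ values. By induction, $L_r(S)$ is a subset of $P(S)$, contains $(1,\dots,1)$, and has at most $(nk)^rk^{d_r(S)}$ members.

It will be shown by induction on $r\ge1$ that $L_r(S)$ covers $P(S)$ within the stated limits, using only cases in $P(S)$. Setting $v_i$ to a fixed value throughout a derivation in $P(N_i)$ preserves soundness. So each case in $P(N_i\cup\{v_i\})$ is known if $r=1$, and is covered with $2r-3$ slots in fewer than $(2n)^{r-1}$ steps if $r\ge2$.

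For a target $T\in P(S)$, let $T|A$ be the case that agrees with $T$ on $A$ and has value 1 elsewhere. Let $T_i=T|\{v_1,\dots,v_i\}$, so that $T_0$ is known. By Lemma 1, a sound triple for $T_i$, if $T_i\ne T_{i-1}$, is

$$C_2=T_{i-1},\qquad C_3=T|(N_i\cup\{v_i\}),\qquad C_4=T|N_i .$$

If $r=1$, only $C_2$ needs a slot. If $r\ge2$, keep $C_2$ while deriving $C_3$, and keep both while deriving $C_4$. This takes at most $2+(2r-3)$ slots. Then derive $T_i$ and discard the rest. The total number of steps is at most $n\bigl(1+2((2n)^{r-1}-1)\bigr)<(2n)^r$. Taking $S=V$ proves the first statement.

If $d_r(S)=0$, induction on $r$ shows that the support of every case in $L_r(S)$ is a clique. Hence $|L_\omega(V)|\le\dim(G)$, and the second statement follows from Lemma 2. ∎

### 3.2 Coverage in CREST

For a single slot, a short argument shows that the construction is close to optimal. A graph is *chordal* if it has no induced cycle of length four or more. Equivalently, its vertices can be ordered so that the earlier neighbours of each form a clique [Fulkerson and Gross, 1965].

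**Theorem 2** *If $G$ has degeneracy $d$, then*

$$k^{d+1}/n\;\le\;\lambda_1(G)\;\le\; nk^{d+1}.$$

*If $G$ is chordal, then $\lambda_1(G)=\dim(G)$.*

**Proof** The upper bound is Theorem 1 with $r=1$. The coverage argument in that proof works for any ordering. If $G$ is chordal, every $N_i$ can be made a clique, and the library then has at most $\dim(G)$ cases. Lemma 2 gives equality.

For the lower bound, choose a non-empty set $H$ in which each attribute has at least $d$ neighbours. For $u\in H$, let $H_u=\{u\}\cup(H\cap N(u))$. It will be shown that every covered target $T$ agrees with a known case on some $H_u$.

This is clear if a known case agrees with $T$ on $H$. Otherwise, consider the first step at which $C_1$ agrees with $T$ on $H$. Neither $C_2$ nor $C_3$ does so. The distinguishing attribute $v$ is therefore in $H$, and $C_3$ differs from $C_1$ in some $u\in H$. By Lemma 1, $u$ is neither $v$ nor a neighbour of $v$. It follows that $C_2$ agrees with $T$ on $H_u$, and $C_3$ agrees with $T$ on $H_v$. With one slot, at least one of these two distinct cases is known.

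Each choice of a known case and a set $H_u$ accounts for at most a fraction $k^{-(d+1)}$ of the targets. Full coverage therefore requires $n|L|\ge k^{d+1}$. ∎

Holding a fixed set of attributes constant can be much more costly. If $G$ is a path, at least $\lfloor n/2\rfloor$ attributes must be held constant to remove all interaction, so that strategy needs at least $k^{\lfloor n/2\rfloor}$ cases. By Theorem 2, $1+n(k-1)+(n-1)(k-1)^2$ cases are enough.

## 4 Limits on Coverage

The construction in Theorem 1 spends two slots on each further level of recursion. This section shows that, up to polynomial factors, no other library or derivation makes better use of a fixed number of slots.

### 4.1 Interaction Between Groups of Attributes

The example in Table 1 has two groups of attributes, with interaction between groups but not within them. Table 2 shows the effect of memory in a larger example of this kind. Its entries follow from the next theorem.

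Table 2. Smallest library for three groups of 10 attributes, with $k=5$.

| Slots | Cases |
|---|---|
| 1 or 2 | more than $3\times10^{13}$ |
| 3 or 4 | at least 9,765,625 |
| 5 or more | exactly 68,921 |

**Theorem 3** *Let $V$ consist of $\omega\ge2$ groups of $m$ attributes, two attributes being adjacent if and only if they are in different groups. Then for $1\le r<\omega$,*

$$\lambda_{2r}(G)\ge k^{(\omega-r)m}\Big/\binom{\omega}{r}.$$

*Moreover, $\lambda_{2\omega-2}(G)\ge k^m$, whereas $\lambda_{2\omega-1}(G)=(1+m(k-1))^\omega$.*

**Proof** Let $T$ be covered with $2r$ slots. For a set $J$ of groups, let $P_J$ be the set of cases that agree with $T$ on every group in $J$. It will be shown that $L$ meets some $P_J$ with $|J|=\omega-r$. Suppose not. Then $L$ meets no $P_J$ with $|J|\ge\omega-r$, and in particular $T\notin L$. Fix a derivation of $T$.

Let $\alpha(C)$ be the vector whose coordinate $(u,a)$ is 1 if $C(u)=a$ and 0 otherwise. Every triple has $\Delta\alpha=0$. Let $U(J,\tau)$ be the span of the vectors $\alpha(C)$ with $C\in M_\tau\cap P_J$. The claim is that for each $p=0,\dots,r$ there are $J$ and $\tau$ with

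$$|J|=\omega-p,\qquad \dim U(J,\tau)\ge2p+1 .$$

For $p=r$ this contradicts $|M_\tau|\le2r$.

The claim holds for $p=0$ because $T$ is derived. Suppose it holds for some $p<r$, and take the least $\tau$ for the given $J$. The case $C_1$ of step $\tau$ is then in $P_J$, and $\alpha(C_1)\notin U(J,\tau-1)$. As $C_1\notin L\cup M_{\tau-1}$, it differs from $C_3$ in some attribute $u$ other than the distinguishing attribute $v$. By Lemma 1, the four cases agree outside the group $A$ that contains $v$, so $u\in A$.

If $A\notin J$, the triple lies in $P_J$ and hence in $M_{\tau-1}$, which puts $\alpha(C_1)$ in $U(J,\tau-1)$. So $A\in J$. Let $J'=J-\{A\}$. The triple lies in $P_{J'}$ and hence in $M_{\tau-1}$. Thus $U(J',\tau-1)$ contains $\alpha(C_2)$, $\alpha(C_3)$ and $\alpha(C_1)$, and so contains all of $U(J,\tau)$.

The coordinates $(v,C_2(v))$ and $(u,C_3(u))$ vanish on $U(J,\tau)$. They take the values $(1,0)$ on $\alpha(C_2)$ and $(0,1)$ on $\alpha(C_3)$. Therefore $\dim U(J',\tau-1)\ge2p+3$, which proves the claim.

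Each known case and each choice of $\omega-r$ groups account for a fraction $k^{-(\omega-r)m}$ of the targets, giving the first bound. If $|L|<k^m$, a target can be chosen that agrees with no known case on any whole group. Taking $r=\omega-1$ gives the second bound. The final equality follows from Theorem 1. ∎

The lower bounds in Theorem 3 also hold if the similar case may differ from the target in several attributes, as in the squares of Cifuentes and Li [2025]. In such a step, $C_2$ and $C_3$ alter disjoint non-empty sets of attributes of $C_1$, and $C_4$ makes both alterations. As in Lemma 1, soundness excludes any edge between the two sets. They therefore lie in one group, and the proof applies with $v$ chosen from the first set.

### 4.2 Arbitrary Interaction Graphs

In a general graph, the neighbourhoods overlap irregularly and a case can approach the target gradually. The proof below again follows a derivation backwards and finds a growing number of linearly independent functions on the memory. Exact agreement with the target is replaced by agreement within a range of tolerances.

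**Lemma 4** *If $d_r(G)=d\ge1$, there is a rooted tree with all leaves at depth $r$, and a non-empty set $S_\sigma\subseteq V$ for each node $\sigma$, such that:*

*(a) a node $\sigma$ of depth less than $r$ has one child $\sigma v$ for each $v\in S_\sigma$, and $S_{\sigma v}\subseteq S_\sigma\cap N(v)$;*

*(b) $|S_\sigma|=d$ for every leaf $\sigma$.*

**Proof** By induction on $q$, such a tree of depth $q$ exists inside any set $S$ with $d_q(S)\ge d$. For $q=0$, take any $d$ members of $S$. Otherwise, give the root a maximizing set $H$ from Definition 2, and apply the induction hypothesis to each $H\cap N(v)$ with $v\in H$. ∎

**Lemma 5** *Let $r\ge1$, and take a tree as in Lemma 4. If $L$ covers $T$ with $2r$ slots, then for some leaf $\sigma$ some known case differs from $T$ in at most $16r^3$ attributes of $S_\sigma$.*

**Proof** Suppose not. Then $T\notin L$. Fix a derivation of $T$, and let

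$$s=2r,\qquad b=s^2+1,\qquad W_q=\{qb,\dots,(q+1)b-1\}\quad(0\le q\le2r).$$

For a set $I$ of attributes, let $\delta_I(C,\sigma)$ be the number of attributes in $S_\sigma-I$ on which $C$ differs from $T$. Every $S_\sigma$ contains the set of a leaf, and $16r^3+1\ge(2r+1)b+s$. So whenever $|I|\le s$,

$$\delta_I(C,\sigma)\ge(2r+1)b\quad\text{for all }C\in L\text{ and all }\sigma. \tag{1}$$

*Tests.* A *test* consists of a node $\sigma$, a non-empty set of *radii* contained in one $W_q$, and possibly a *marked* attribute $v$. Given $I$, each radius $j$ defines an *instance* of the test. For an unmarked and a marked test respectively, this is the function

$$C\mapsto[\delta_I(C,\sigma)\le j]\qquad\text{or}\qquad C\mapsto[\delta_I(C,\sigma)\le j]\,[C(v)=T(v)],$$

where $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise. By (1), all instances vanish on $L$ if $|I|\le s$. A family of tests is *independent on* a set of cases if, for every choice of one instance of each test, the chosen functions are linearly independent on that set.

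*Certificates.* A *certificate* consists of a set $I$ of at most $s$ attributes, a subtree $\Sigma$ containing the root, and the following tests.

- For each $\sigma\in\Sigma$ of depth $p$, there is an unmarked test $E_\sigma$ at $\sigma$ with radii in $W_{2p}$.
- For each $v\in I$, there is one test $D_v$ marked $v$, which is either settled or pending.
  - A *settled* test $D_v$ is at a node of $\Sigma$ of the form $\sigma v$. Its radii are in $W_{2p}$, where $p$ is the depth of that node.
  - A *pending* test $D_v$ is at a node $\sigma\in\Sigma$ of depth $p<r$ with $v\in S_\sigma$. Its radii are in $W_{2p+1}$.

It is also required that every non-root node $\sigma v$ of $\Sigma$ carries the settled test $D_v$, and that every test has at least $b-s|I|$ radii. Note that $b-s|I|\ge1$.

The *main family* consists of $E_{\rm root}$ and all the $D_v$, and has $|I|+1$ members. The *path family* of a node $\sigma\in\Sigma$ of depth $p$ consists of the unmarked and settled tests on the path from the root to $\sigma$, and has $2p+1$ members. The certificate *holds* on a set of cases if the main family and each path family are independent on that set. If it holds on some $M_\tau$, then $|M_\tau|\le s=2r$ implies that

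$$|I|<s\quad\text{and every node of }\Sigma\text{ has depth less than }r. \tag{2}$$

The certificate with $I=\emptyset$, only the root, and all radii in $W_0$ holds on any set containing $T$. Among the certificates that hold on some $M_\tau$, choose one with $|I|+|\Sigma|$ as large as possible, and let $\tau\ge1$ be the first time at which it holds. A larger certificate will be shown to hold on $M_{\tau-1}$, giving a contradiction.

Let $C_1,\dots,C_4$ be the cases of step $\tau$, with distinguishing attribute $v$. The set $M^+=L\cup M_{\tau-1}\cup\{C_1\}$ contains these four cases and $M_\tau$. The following fact will be used repeatedly.

> (∗) Functions that vanish on $L$, satisfy $\Delta F=0$, and are linearly independent on $M^+$ are linearly independent on $M_{\tau-1}$.

Indeed, a combination of them that vanishes on $M_{\tau-1}$ vanishes on $C_2,C_3,C_4$, hence on $C_1$, and hence on $M^+$.

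*Step 1: removing the dependence on $v$.* By (∗) and the choice of $\tau$, some instance $F$ of a test in the certificate has $\Delta F\ne0$. Let $\sigma$ be its node, $p$ the depth of $\sigma$, and $j$ its radius. Then $j<(2p+2)b$, and $p<r$ by (2).

Suppose first that $v\notin I$, and let $I'=I\cup\{v\}$. No test is marked $v$, so the factor $[\delta_I(\cdot,\sigma)\le j]$ takes different values on the members of some pair. Therefore $v\in S_\sigma$, exactly one member of that pair agrees with $T$ on $v$, and both members have $\delta_{I'}(\cdot,\sigma)\le j$.

From each test, at a node $\rho$ say, now delete the radii $\delta_{I'}(C,\rho)$ for $C\in M_\tau$. Each test loses at most $s$ radii. Since $\delta_I-\delta_{I'}$ is always 0 or 1, replacing $I$ by $I'$ leaves the remaining instances unchanged on $M_\tau$.

Suppose instead that $v\in I$, and let $I'=I$. Only the instances of $D_v$ can depend on $v$. If $D_v$ were settled, its instances would depend only on $v$ and its neighbours, by Lemma 4(a). Lemma 1 therefore shows that $F$ is an instance of $D_v$ and that $D_v$ is pending. Thus $v\in S_\sigma$ and $j\ge(2p+1)b$. Also,

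$$\Delta F=\bigl([C_1(v)=T(v)]-[C_2(v)=T(v)]\bigr)\bigl([\delta_I(C_1,\sigma)\le j]-[\delta_I(C_3,\sigma)\le j]\bigr).$$

Both factors are non-zero, so one pair has $\delta_I(\cdot,\sigma)\le j$ and the other has $\delta_I(\cdot,\sigma)>j$. Delete the test $D_v$, which belongs to no path family.

From now on, instances are defined using $I'$, and the tests that remain are called *old*. In both cases $|I'|\le s$, $v\in S_\sigma$, and $\sigma v\notin\Sigma$, since no settled test is marked $v$. The following statements also hold.

(i) Old instances do not depend on $v$. The old tests of each family are independent on $M_\tau$, and so on $M_{\tau-1}$ by (∗).

(ii) Exactly one member of each pair agrees with $T$ on $v$.

(iii) All four cases have $\delta_{I'}(\cdot,\sigma v)<(2p+2)b$.

Statement (iii) holds because one pair has $\delta_{I'}(\cdot,\sigma)\le j$, and the four cases agree on $S_{\sigma v}\subseteq S_\sigma\cap N(v)$.

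*Step 2: enlarging the certificate.* The function $\delta_{I'}(\cdot,\sigma)$ is constant on each pair. Call a pair *far* if this constant is at least $(2p+1)b$.

Suppose neither pair is far. Then $v\notin I$ by Step 1. Add a pending test $D_v$ at $\sigma$ with all radii in $W_{2p+1}$. By (ii), each of its instances takes different values on $C_3$ and $C_4$, while each old instance takes equal values on them.

A combination of instances of the main family that vanishes on $M_{\tau-1}$ also vanishes on $L$, and hence on $C_3$ and $C_4$. Its coefficient for $D_v$ is therefore zero, and its other coefficients are zero by (i). The path families contain only old tests. This gives a certificate that holds on $M_{\tau-1}$, with the same subtree and with $|I'|=|I|+1$.

Suppose some pair is far. Add the node $\sigma v$ to $\Sigma$, with an unmarked test $E_{\sigma v}$ and a settled test $D_v$, both having all radii in $W_{2p+2}$. By (ii) and (iii), any instances of these two tests take the values $(1,1)$ on one member of each pair and $(1,0)$ on the other. As old instances are constant on each pair, it follows from (i) that the main family is independent on $M^+$.

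Every instance in the path family of $\sigma$ vanishes on the far pair, since its radius is less than $(2p+1)b$ and the set at its node contains $S_\sigma$. Consider a combination of instances of the path family of $\sigma v$ that vanishes on $M^+$. Evaluation on the far pair shows that its two new coefficients are zero, and the others are then zero by (i). So this family is also independent on $M^+$.

By Lemma 1, all the instances in these two families have $\Delta F=0$. Both families are therefore independent on $M_{\tau-1}$ by (∗), and the other path families are independent there by (i). This gives a certificate that holds on $M_{\tau-1}$, with $|I'|\ge|I|$ and one more node.

In either case, the maximality of $|I|+|\Sigma|$ is contradicted. ∎

**Theorem 4** *For every interaction graph $G$ on $n$ attributes, every $k\ge2$ and every $r\ge1$,*

$$\frac{k^{d_r(G)}}{(nk)^{17r^3}}\;\le\;\lambda_{2r}(G)\;\le\;\lambda_{2r-1}(G)\;\le\;(nk)^r\,k^{d_r(G)} .$$

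**Proof** The upper bound is Theorem 1. Let $d=d_r(G)$. The lower bound is trivial if $d=0$. Otherwise, the tree of Lemma 4 exists and has at most $n^r$ leaves.

On a set of $d$ attributes, at most $(1+d(k-1))^{c}\le(nk)^c$ assignments differ from a given one in at most $c$ places. Each known case and leaf therefore satisfy the conclusion of Lemma 5 for at most a fraction $(nk)^{16r^3}k^{-d}$ of the targets. Full coverage requires $|L|\,n^r(nk)^{16r^3}\ge k^d$, which gives the result. ∎

**Corollary 1** *Let $k$ and $s$ be fixed, and let $r=\lceil s/2\rceil$.*

*(a) A class of interaction graphs has $\lambda_s(G)$ bounded by a polynomial in $n$ if and only if $d_r(G)=O(\log n)$ on that class.*

*(b) If each two attributes interact independently with a fixed probability $q\in(0,1)$, then with probability tending to 1 as $n\to\infty$,*

$$\lambda_s(G)=|P|^{\,q^r+o(1)} .$$

**Proof** Part (a) is immediate from Theorem 4. For (b), Hoeffding's inequality and a union bound show that, with probability tending to 1, every set of $i\le r$ attributes has $(q^i+o(1))n$ common neighbours. Lemma 3 then gives $d_r(G)=(q^r+o(1))n$, and Theorem 4 applies. ∎

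With $q=1/2$, all interaction graphs are equally likely. For almost all of them, therefore, CREST's single slot calls for about $|P|^{1/2}$ cases, and so do two slots. Three or four slots call for about $|P|^{1/4}$ cases, and five or six for about $|P|^{1/8}$.

## 5 Conclusions

For sound adaptation with a known interaction graph and any fixed number of memory slots, the size of the smallest covering library has been determined to within a factor polynomial in $n$ and $k$. The restriction to one unknown case in each triple costs nothing when the graph is chordal, but can cost an exponential factor in general. The cost disappears with $2\omega-1$ slots, and no smaller number suffices for all graphs with clique number $\omega\ge2$.

The lower bounds concern reasoning in which every intermediate result is the correct value of a case. They do not apply to a program that fits the functions $g_Q$ directly or accumulates arbitrary partial sums. The exponent $17r^3$ has not been optimized, and the lower bound of Theorem 4 is informative only when $d_r(G)$ exceeds $17r^3\log_k(nk)$. That bound also relies on CREST's rule that the similar case differs in a single attribute. The lower bounds of Theorem 3 hold without this rule, but the corresponding trade-off for arbitrary graphs is left open.
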